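\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tp}{\mathsf T}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\im}{im}

\begin{document}

\title[Piecewise linear maps equivariant in law]{Piecewise Linear Maps Equivariant in Law for Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
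Motivated by generative neural networks, we study piecewise linear maps which receive independent real random variables as additional inputs, and whose output law is equivariant for a compact group. Without noise, the identity component of the group is known to force linearity. We show that suitable noise removes this obstruction completely. There are eleven fixed probability measures on the line such that, with noise drawn from them, every continuous equivariant map or Markov kernel, for every compact group, can be approximated by piecewise linear maps that are exactly equivariant in law on the whole space. The choice of noise matters: for Gaussian noise we prove that the deterministic structure theorem persists, pointwise in the noise.
\end{abstract}

\maketitle

\section*{Introduction}

The maps computed by feed-forward ReLU networks are exactly the continuous piecewise linear maps \cite{ABMM}. In a generative model, such a network $F$ is evaluated on an input $x$ together with a vector $\eta$ of independent random numbers, and the object of interest is the law of $F(x,\eta)$. If a group $G$ acts on inputs and outputs, the appropriate symmetry requirement is that $F(gx,\eta)$ and $gF(x,\eta)$ have the same law. We then call $F$ \emph{equivariant in law}.

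Without noise, piecewise linear equivariance is well understood. Finite groups admit many non-linear equivariant maps, as shown by Gibson--Tubbenhauer--Williamson \cite{GTW}. For connected groups, Pacini--Dong--Lepri--Santin \cite{PDLS} found severe restrictions on pointwise activations. Aiello \cite{Aiello} then proved that the obstruction does not depend on the architecture: a piecewise linear equivariant map is linear on the orthogonal complement of the vectors fixed by the identity component $G^\circ$. For instance, no sequence of exactly equivariant ReLU networks approximates the rotation-invariant function $|x|$, or the map $z\mapsto z^2$ between two representations of the circle.

The usual ways of combining exact equivariance with universality leave the piecewise linear category. One can add layers that evaluate polynomial invariants and covariants \cite{Yarotsky}. One can conjugate a network by a random group element \cite{Kim,Cornish}, which requires multiplying the input by the noise. The representation theorems of Bloem-Reddy--Teh \cite{BT} write equivariant conditional laws as functions of the input and of independent noise, but these functions are only measurable.

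The aim of this article is to decide whether noise alone can overcome the rigidity found in \cite{Aiello}, with $F$ remaining piecewise linear jointly in $x$ and $\eta$. The answer depends on the law of the noise.

Our main result, Theorem~\ref{thm:universal}, is that it can. We construct a set $\Lambda$ of eleven probability measures on $\R$, which does not depend on the group or on the representations. With independent noise coordinates whose laws lie in $\Lambda$, every continuous equivariant map is a limit of piecewise linear maps that are equivariant in law. The convergence is in mean square, uniformly on compact sets, and the equivariance of each approximant is exact for all $g$ and all $x$. The same noise suffices for all continuous equivariant Markov kernels (Corollary~\ref{cor:kernels}). In particular, every rotation-invariant law is a limit of exactly rotation-invariant piecewise linear images of product measures. By contrast, Maxwell's theorem \cite[III.4]{Feller} says that a product measure which is itself rotation-invariant is Gaussian.

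The two most common kinds of noise do not have this property. For Gaussian noise we determine all the maps that are equivariant in law, up to a term between the $G^\circ$-fixed subspaces (Theorem~\ref{thm:gaussian}). Apart from that term, they are linear in both the input and the noise. The structure theorem of \cite{Aiello} is the case with no noise coordinates. For uniform noise, the component of the output on which $G^\circ$ acts non-trivially is linear and not random at all (Proposition~\ref{prop:box}). The closest probabilistic results we know of come from identifiability theory. Kivva--Rajendran--Ravikumar--Aragam \cite[Appendix~D]{Kivva} show that a piecewise linear self-map of $\R^m$ preserving a non-degenerate Gaussian mixture is affine; see also \cite{Xu}. In Theorem~\ref{thm:gaussian} the output law is not prescribed, and the dimension of the noise is arbitrary.

The mechanism behind the universality theorem has two parts. First, adding independent random variables $T$ multiplies the expectations $\E e^{T}$, so a piecewise linear map can store a polynomial times a Gaussian in such an expectation. The idea of computing products through independence goes back to stochastic computing \cite{Gaines} and is also used in Bernoulli factories \cite{KO}. Those constructions use discontinuous comparisons, which are not available to us. Second, if $\mathcal E$ is exponential, the right tail of $\mathcal E+T$ depends on $T$ only through $\E e^{T}$. With maxima and minima we turn this number into an exactly prescribed small perturbation of a Gaussian law, and the law of large numbers amplifies the perturbation. The Gaussian rigidity rests instead on the linear independence of iterated integrals, for which we adapt an argument of \cite{DDMS}. It attaches finitely many polynomials to the output law, and $G^\circ$ must fix each of them, just as it fixes the hyperplanes in \cite{Aiello}.

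\section{Preliminaries and notation}\label{sec1}

We fix our conventions on representations, on piecewise linear maps with noise, and on Gaussian integrals.

\subsection{Group representations}
The group $G$ is compact, with identity component $G^\circ$ and normalized Haar measure $dg$. Representations are real, finite-dimensional, continuous and orthogonal, and we write $gx$ for the action. The stabilizer of $x$ is $G_x$, the subspace fixed by a subgroup $H$ is $L^H$, and $\Hom_G(L,K)$ is the space of linear intertwiners. The orthogonal projection onto a subspace $N$ is $P_N$. We often use the following consequence of connectedness: if $G^\circ$ permutes a finite set of vectors or polynomials, then it fixes each of them.

\subsection{Piecewise linear maps with noise}
A map between finite-dimensional vector spaces is \emph{piecewise linear} if its domain is covered by finitely many closed convex polyhedra on each of which it is affine. Such maps are Lipschitz, and the class is closed under sums, compositions, maxima and minima. We write $\med$ for the median of three numbers and set $\clip(t):=\med(0,t,1)$.

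A \emph{map with noise} from $L$ to $K$ is a piecewise linear map $F\colon L\times\R^m\to K$ together with a random vector $\eta\in\R^m$ with independent coordinates. The law of $\eta$ does not depend on the input. The map is \emph{equivariant in law} if
\[
\law F(gx,\eta)=\law\bigl(gF(x,\eta)\bigr)\qquad\forall g\in G,\ x\in L.
\]
No action of $G$ on $\R^m$ is assumed. If the law of each coordinate of $\eta$ belongs to a set $\Lambda$, we call $F$ a \emph{$\Lambda$-map}. When maps with noise are combined, their noises are taken to be independent unless a variable is explicitly shared.

A Lipschitz map cannot switch at random between two maps whose difference is unbounded. For bounded differences it can.

\begin{lemma}\label{lem:select}
Let $F_1,\dots,F_{2^k}$ be piecewise linear maps into $\R^n$ with a common domain and bounded differences. There is a piecewise linear map of $k$ further variables which, when these are fair coins in $\{0,1\}$, equals each $F_j$ with probability $2^{-k}$. Each of its coordinates lies everywhere between the least and the greatest of the corresponding coordinates of the $F_j$.
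\end{lemma}
\begin{proof}
If $|F_2-F_1|\le c$, take $F_1+\med(-cs,F_2-F_1,cs)$ coordinatewise, where $s$ is the coin. Then use induction on $k$.
\end{proof}

By repeating maps in the list, we can \emph{select} among them with any dyadic probabilities.

\subsection{Gaussian integrals over polyhedra}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. On a Euclidean space $E$, the standard Gaussian measure is $\gamma_E$ and its density is $\varphi_E$. If $P\subseteq E$ is a convex polyhedron with non-empty interior, $B\colon E\to K$ is linear and $b,\xi\in K$, completing the square gives
\begin{equation}\label{eq:laplace}
\int_P e^{\langle\xi,Bz+b\rangle}\,d\gamma_E(z)
=e^{\frac12|B^\tp\xi|^2+\langle b,\xi\rangle}\,\gamma_E(P-B^\tp\xi).
\end{equation}
Let $\mathcal A_m(K)$ be the real span of the functions $\xi\mapsto\gamma_E(P-B^\tp\xi)$ with $\dim E\le m$, and let $\mathcal A(K):=\bigcup_m\mathcal A_m(K)$. These classes are stable under linear substitutions, and $\mathcal A_0(K)$ consists of the constants.

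Suppose that the facet $\tau$ of $P$ has outer unit normal $n_\tau$ and lies in the hyperplane $\langle n_\tau,z\rangle=c_\tau$. Put $w_\tau:=Bn_\tau$. The divergence theorem, applied to $\int_P\nabla\varphi_E(z-B^\tp\xi)\,dz$, gives
\begin{equation}\label{eq:gradient}
\nabla_\xi\,\gamma_E(P-B^\tp\xi)
=-\sum_\tau\varphi\bigl(c_\tau-\langle w_\tau,\xi\rangle\bigr)\,\theta_\tau(\xi)\,w_\tau .
\end{equation}
Here $\theta_\tau(\xi)$ is the Gaussian measure of the projection of $\tau-B^\tp\xi$ to $n_\tau^\perp$, so $\theta_\tau\in\mathcal A_{\dim E-1}(K)$.

We also need the equality case of the Gaussian Poincar\'e inequality. If a Lipschitz function $h$ has Hermite expansion $\sum_kh_k$ in $L^2(\gamma_E)$, then $\|\nabla h\|^2=\sum_kk\|h_k\|^2$. Hence $h$ is linear if it has mean zero and $\|h\|=\|\nabla h\|$.

\section{Main results}\label{sec2}

\noindent\textbf{Notations.}
For representations $L$ and $K$ we put, as in \cite{Aiello},
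\[
V:=L^{G^\circ},\qquad W:=V^\perp,\qquad U:=K^{G^\circ},\qquad Z:=U^\perp,
\]
and we write elements of $L$ as $v+w$ with $v\in V$, $w\in W$.

\smallskip
Our starting point is the deterministic structure theorem.

\begin{theorem}[{\cite[Theorem~2.5]{Aiello}}]\label{thm:aiello}
The piecewise linear equivariant maps $L\to K$ are the maps $v+w\mapsto\psi(v)+Aw$, where $\psi\colon V\to U$ is piecewise linear and equivariant and $A\in\Hom_G(W,Z)$.
\end{theorem}

The obvious way to obtain equivariance in law is to let $G$ act linearly on the noise, preserving its law, and to require $F(gx,g\eta)=gF(x,\eta)$. This does not help: Theorem~\ref{thm:aiello}, applied to $L\oplus\R^m$, gives $F(v+w,\eta)=F(v,\eta)+Aw$. We shall instead build maps with no imposed symmetry whose output density can be computed exactly.

The set $\Lambda$ consists of the fair coin, the standard normal and standard exponential laws, five laws defined in the proof of Lemma~\ref{lem:encode}, and three laws defined in the proof of Lemma~\ref{lem:decode}. All of them have finite moments of every order.

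The first lemma stores a function of the input in an exponential moment.

\begin{lemma}\label{lem:encode}
Let $p$ be a real polynomial on a Euclidean space $M$. For every real $\delta$ close enough to $0$, there is a real-valued $\Lambda$-map $T\le0$ on $M$ such that
\[
\E\,e^{T(x,\eta)}=\tfrac12+\delta\,p(x)e^{-|x|^2/2}\qquad\forall x\in M.
\]
\end{lemma}
\begin{proof}
Let $\mathcal C(M)$ be the set of functions $x\mapsto\E e^{T(x,\eta)}$, where $T$ is a bounded real-valued $\Lambda$-map. It contains the positive constants. It is closed under products, by adding independent maps, and therefore also under sums, by Lemma~\ref{lem:select}. Set
\[
\mathcal S(M):=\{h:\ c+h\in\mathcal C(M)\text{ and }c-h\in\mathcal C(M)\text{ for some }c>0\}.
\]
This is a vector space containing the constants. It is an algebra, because
\[
(c_1+h_1)(c_2\pm h_2)+(c_1-h_1)(c_2\mp h_2)=2(c_1c_2\pm h_1h_2).
\]
Composition with a linear map $M'\to M$ sends $\mathcal S(M)$ into $\mathcal S(M')$.

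We claim that $\mathcal S(\R)$ contains $e^{-t^2/2}$ and $te^{-t^2/2}$. Let $k(t):=e^t\mathbf 1_{[0,1]}(t)$, the derivative of $e^{\clip(t)}$. Let $X$ have density $k/(e-1)$, and put its law in $\Lambda$. The function $\sigma(t):=\E e^{\clip(t+X)}$ increases from $1$ to $e$, and its derivative
\[
\sigma'(t)=\frac1{e-1}\int k(t+u)k(u)\,du
\]
is even. Hence $\sigma(t)+\sigma(-t)=1+e$. If $S$ is independent of $X$ with law in $\Lambda$, the functions $\E\sigma(t-S)$ and $\E\sigma(S-t)$ lie in $\mathcal C(\R)$ and have constant sum. Thus
\begin{equation}\label{eq:conv}
t\longmapsto\E\,\sigma(t-S)\quad\text{belongs to }\mathcal S(\R).
\end{equation}
The Fourier transform of $\sigma'$ is
\[
\frac{|\hat k(\omega)|^2}{e-1}=\frac{e^2-2e\cos\omega+1}{(e-1)(1+\omega^2)} .
\]
The numerator on the right is at least $(e-1)^2$, so the reciprocal of this transform is smooth and all its derivatives have polynomial growth. Consequently, for $h(t)=e^{-t^2/2}$ and for $h(t)=te^{-t^2/2}$, there is a real Schwartz function $r$ with $\sigma'*r=h'$. It is non-zero and has integral zero. We put in $\Lambda$ the four laws whose densities are proportional to the positive and negative parts of these two functions $r$. By \eqref{eq:conv}, $\sigma*r\in\mathcal S(\R)$. Since $h-\sigma*r$ is constant, the claim follows.

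Multiplying over orthonormal coordinates, we see that $\mathcal S(M)$ contains $e^{-|x|^2/2}$ and each $x_ie^{-|x|^2/2}$. Products of $d\ge1$ such functions span the space of all $q(x)e^{-d|x|^2/2}$ with $\deg q\le d$. Replacing $x$ by $x/\sqrt d$ shows that $h(x):=p(x)e^{-|x|^2/2}$ lies in $\mathcal S(M)$.

Finally, write $c+h=\E e^{T_0}$ with $T_0$ bounded. For small $\delta>0$, both $T_0+\log(2\delta)$ and the constant $\log(1-2\delta c)$ are negative. Selecting between them with equal probabilities gives $T\le0$ with
\[
\E e^T=\delta(c+h)+\tfrac12-\delta c=\tfrac12+\delta h.
\]
For $\delta<0$ replace $h$ by $-h$, and for $\delta=0$ take a constant.
\end{proof}

The second lemma converts an exponential moment into a perturbation of the normal law. The point is that nothing else about the law of $T$ reaches the output.

\begin{lemma}\label{lem:decode}
There are a constant $\kappa>0$ and a real-valued $\Lambda$-map $Y(z,t_+,t_-,\eta)$ on $\R^3$, with $|Y-z|\le1$ everywhere, having the following property. Let $z$ be standard normal and let $T_\pm\le0$ be random variables with $\E e^{T_\pm}=\frac12\pm a$. If $z$, $(T_+,T_-)$ and $\eta$ are independent, then $Y(z,T_+,T_-,\eta)$ has density
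\[
\varphi(y)\bigl(1+\kappa\,a\,y\,e^{-y^2/2}\bigr).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a bounded move that preserves the normal law.}
Put $\Delta(y):=\Phi(y+1)-\Phi(y-1)$. If $S$ is independent of $z$, then
\begin{equation}\label{eq:median}
\PP\bigl(\med(z-1,S,z+1)\le y\bigr)=\Phi(y-1)+\Delta(y)\,\PP(S\le y).
\end{equation}
Define
\[
b_\pm(y):=\int_0^1e^{\pm yu-u^2/2}\,du,\qquad b:=b_++b_- .
\]
Then $\Delta=\varphi b$, the function $b$ is even, $b\ge b(0)>0$, and $|b'|\le b$. Set
\[
H(y):=\frac{\Phi(y)-\Phi(y-1)}{\Delta(y)}=\frac{b_+(y)}{b(y)} .
\]
This function tends exponentially fast to $0$ at $-\infty$ and to $1$ at $+\infty$. We have $b_-'<0$ and $b\le2e^{|y|}$, while $b_+'$ and $b_-$ are bounded below by positive multiples of $e^{-|y|}$. Therefore
\begin{equation}\label{eq:lower}
H'=\frac{b_+'b_--b_+b_-'}{b^2}\ge c_0\,e^{-4|y|}
\end{equation}
for some $c_0>0$. So $H$ is a distribution function, and if it is that of $S$, then \eqref{eq:median} equals $\Phi(y)$.

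\smallskip
\emph{Step 2: a perturbation on a half-line.}
Let $\chi(y):=\clip((y+1)/2)$ and
\[
j(y):=\chi(y)\frac{e^{-y^2}}{\Delta(y)}=\sqrt{2\pi}\,\chi(y)\frac{e^{-y^2/2}}{b(y)} .
\]
Since $\chi(y)+\chi(-y)=1$, we have
\begin{equation}\label{eq:split}
j(y)+j(-y)=e^{-y^2}/\Delta(y).
\end{equation}
On $(-1,\infty)$, the logarithmic derivative of $e^yj(y)$ is
\[
\ell=\chi'/\chi+1-y-b'/b .
\]
It is positive on $(-1,0]$, bounded on $[0,2]$, and non-positive on $[2,\infty)$. Let $\ell^\pm$ be its positive and negative parts. For $y>-1$ put
\[
H_1(y):=\exp\Bigl(-\int_y^\infty\ell^+\Bigr),\qquad
H_2(y):=\exp\Bigl(-\int_{-1}^y\ell^-\Bigr),
\]
and for $y\le-1$ put $H_1:=0$, $H_2:=1$. Comparing logarithmic derivatives, we find $c_1>0$ such that
\[
H_1(y)H_2(y)=c_1e^{y+1}j(y)\qquad\forall y\in\R.
\]
Now $H_2=1$ on $(-\infty,0]$ and $H_1=1$ on $[2,\infty)$. The last identity therefore shows that $H_1$ is a Lipschitz distribution function and that $H_2$ decreases to $0$. Take independent variables $S_1,S_2,\mathcal E$ with
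\[
\PP(S_1\le y)=H_1(y),\qquad\PP(S_2>y)=H_2(y),
\]
and $\mathcal E$ standard exponential. Put the laws of $S_1$ and $S_2$ in $\Lambda$, and define
\[
R(t):=\max\bigl\{S_1,\min\{S_2,\mathcal E+t-1\}\bigr\}.
\]
Let $T\le0$ be independent of these variables. For $y\ge-1$ we have $y+1-T\ge0$, so $\PP(\mathcal E+T-1>y)=e^{-y-1}\E e^T$. It follows that
\begin{equation}\label{eq:R}
\begin{aligned}
\PP(R(T)\le y)&=H_1(y)\bigl(1-H_2(y)e^{-y-1}\E e^T\bigr)\\
&=H_1(y)-c_1j(y)\,\E e^T .
\end{aligned}
\end{equation}
This also holds for $y<-1$, where all the terms vanish. In particular, taking $T=-\log2$, we see that $Q:=H_1-c_1j/2$ is a distribution function. Its density $q$ is bounded, vanishes for $y<-1$, and equals $-c_1j'/2$ for $y>2$. Hence $q(y)=O(e^{-y^2/4})$.

\smallskip
\emph{Step 3: joining the two half-lines.}
By \eqref{eq:lower}, there is a dyadic rational $\alpha\in(0,\frac12)$ such that
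\[
\frac{H'(y)-\alpha q(y)-\alpha q(-y)}{1-2\alpha}
\]
is non-negative, and thus a probability density. Let $S_0$ have this density, and put its law in $\Lambda$. Using Lemma~\ref{lem:select}, let $Y$ select among the three maps $\med(z-1,S,z+1)$ with
\[
S=R(t_+),\qquad S=-R(t_-),\qquad S=S_0,
\]
with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. All three are within distance $1$ of $z$, and so is $Y$.

By \eqref{eq:R}, the distribution functions of $R(T_+)$ and $-R(T_-)$ are
\[
Q(y)-c_1a\,j(y)\qquad\text{and}\qquad1-Q(-y)-c_1a\,j(-y).
\]
By \eqref{eq:split}, the weighted average of the three distribution functions of $S$ is $H(y)-\alpha c_1a\,e^{-y^2}/\Delta(y)$. Now \eqref{eq:median} gives
\[
\PP(Y\le y)=\Phi(y)-\alpha c_1a\,e^{-y^2}.
\]
Differentiating proves the lemma, with $\kappa=2\sqrt{2\pi}\,\alpha c_1$.
\end{proof}

The definition of $\Lambda$ is now complete, and we can prove the universality theorem.

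\begin{theorem}\label{thm:universal}
Let $L$ and $K$ be representations of a compact group $G$.
\begin{enumerate}
\item Let $p\colon L\to K$ be an equivariant polynomial map. For all small $\delta>0$ there is a $\Lambda$-map $F$ such that, for every $x\in L$, the vector $F(x,\eta)$ has density
\begin{equation}\label{eq:density}
\varphi_K(y)\Bigl(1+\delta\,\langle p(x),y\rangle\,e^{-(|x|^2+|y|^2)/2}\Bigr).
\end{equation}
In particular, $F$ is equivariant in law.
\item Let $f\colon L\to K$ be continuous and equivariant, let $C\subset L$ be compact, and let $\varepsilon>0$. There is a $\Lambda$-map $F$, equivariant in law on all of $L$, such that
\[
\sup_{x\in C}\ \E\,|F(x,\eta)-f(x)|^2<\varepsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Choose an orthonormal basis of $K\cong\R^n$, and write $y_{-i}$ for $y$ with its $i$-th coordinate deleted. For small $\delta_0>0$, Lemma~\ref{lem:encode} on $L\oplus\R^{n-1}$ provides $\Lambda$-maps $T_{i,\pm}\le0$ with
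\[
\E\,e^{T_{i,\pm}(x,y_{-i})}=\tfrac12\pm\delta_0\,p_i(x)\,e^{-(|x|^2+|y_{-i}|^2)/2},
\]
where we omit the noise from the notation. Let $z$ be a standard Gaussian vector in $K$, regarded as part of the noise. Let $F_i$ be obtained from $z$ by replacing $z_i$ with
\[
Y\bigl(z_i,\,T_{i,+}(x,z_{-i}),\,T_{i,-}(x,z_{-i})\bigr).
\]
Applying Lemma~\ref{lem:decode} conditionally on $z_{-i}$, we find that $F_i$ has density
\[
\varphi_K(y)\Bigl(1+\kappa\delta_0\,p_i(x)\,y_i\,e^{-(|x|^2+|y|^2)/2}\Bigr).
\]
All the $F_i$ are within distance $1$ of the same vector $z$. Fix $k$ with $2^k\ge n$. Let $F$ select each $F_i$ with probability $2^{-k}$, and $z$ with the remaining probability. Its density is \eqref{eq:density} with $\delta=2^{-k}\kappa\delta_0$. This expression is unchanged under $(x,y)\mapsto(gx,gy)$, which gives equivariance in law.

(2) We may assume that $C$ is a ball centred at $0$. Approximate $f(x)e^{|x|^2/2}$ uniformly on $C$ by a polynomial map, and average that map over $G$. This gives an equivariant polynomial $p$ such that $f_1(x):=p(x)e^{-|x|^2/2}$ satisfies $|f_1-f|^2\le\varepsilon/2$ on $C$.

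Let $F_0$ be the map given by (1). By \eqref{eq:density}, for every $x$,
\[
\E F_0(x,\eta)=\lambda f_1(x),\qquad\E|F_0(x,\eta)|^2=n,
\]
where $\lambda:=2^{-1-n/2}\delta$. For independent copies $\eta^1,\dots,\eta^N$ of the noise, put
\[
F(x,\eta^1,\dots,\eta^N):=\frac1{\lambda N}\sum_{i=1}^NF_0(x,\eta^i).
\]
This is a $\Lambda$-map. It is equivariant in law, because the summands are independent and $G$ acts linearly. Its mean is $f_1$, and $\E|F-f_1|^2\le n/(\lambda^2N)$ on all of $L$. It remains to take $N$ large.
\end{proof}

\begin{example}
Let $S^1$ act on $L=\mathbb C$ with weight one and on $K=\mathbb C$ with weight two. The only piecewise linear equivariant map $L\to K$ is zero \cite[Example~2.2]{Aiello}. Taking $p(x)=x^2$ above, we obtain a ReLU network with independent noise inputs which is exactly equivariant in law and whose mean is exactly $x^2e^{-|x|^2/2}$ on the whole plane.
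\end{example}

We next pass to random targets. For probability measures on $K$, let $d(\mu,\nu)$ be the supremum of $|\int h\,d\mu-\int h\,d\nu|$ over all $1$-Lipschitz functions $h\colon K\to[0,1]$. This distance is $G$-invariant and convex, and it metrizes weak convergence. It satisfies $d(\law X,\law X')\le\E\min\{1,|X-X'|\}$.

\begin{corollary}\label{cor:kernels}
Let $(\mu_x)_{x\in L}$ be a weakly continuous family of probability measures on $K$ with $\mu_{gx}=g_*\mu_x$. For every compact $C\subset L$ and every $\varepsilon>0$, there is a $\Lambda$-map $F$, equivariant in law, such that $d(\law F(x,\eta),\mu_x)<\varepsilon$ for all $x\in C$.
\end{corollary}
\begin{proof}
We reduce to Theorem~\ref{thm:universal} by a continuous version of symmetrization with a random group element \cite{Kim,Cornish}. It suffices to reach the bound $5\varepsilon$. We may assume that $C$ is a ball centred at $0$ and, replacing $G$ by its image, that $G\subseteq O(L\oplus K)$.

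A partition of unity gives points $y_1,\dots,y_r\in K$ and continuous functions $\pi_i\ge0$ on $L$, with sum one, such that $\sum_i\pi_i(x)\delta_{y_i}$ is within $\varepsilon$ of $\mu_x$ on $C$. For $N>r/\varepsilon$, put
\[
f_0(x,u):=y_1+\sum_{i<r}\clip\bigl(N(\Phi(u)-\pi_1(x)-\dots-\pi_i(x))\bigr)(y_{i+1}-y_i).
\]
If $u$ is standard normal, then $f_0(x,u)$ agrees with a sample of $\sum_i\pi_i(x)\delta_{y_i}$ outside an event of probability at most $r/N$. Its law is therefore within $2\varepsilon$ of $\mu_x$ on $C$.

Let $G$ act on $\End(L\oplus K)$ by left multiplication, which preserves the Hilbert--Schmidt inner product, and trivially on $u$. The map
\[
f_\beta(x,M,u):=\frac{\int_Gg f_0(g^{-1}x,u)\,e^{\beta\langle g,M\rangle}\,dg}{\int_Ge^{\beta\langle g,M\rangle}\,dg}
\]
is continuous and equivariant. The convex function $M\mapsto\max_g\langle g,M\rangle$ is differentiable almost everywhere, so for almost every $M$ the maximizer $g_M$ is unique. For such $M$, as $\beta\to\infty$, the map $f_\beta(x,M,u)$ tends to $g_Mf_0(g_M^{-1}x,u)$ uniformly in $x\in C$.

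Now let $(M,u)$ be standard Gaussian. Conditionally on $M$, the law of this limit is within $2\varepsilon$ of $\mu_x$. By dominated convergence, we can fix $\beta$ so that the law of $f_\beta(x,M,u)$ is within $3\varepsilon$ of $\mu_x$ on $C$.

Choose a ball $C'$ that contains $(M,u)$ with probability greater than $1-\varepsilon$. Apply Theorem~\ref{thm:universal} to $f_\beta$ on $C\times C'$, with mean square error $\varepsilon^2$, and regard $(M,u)$ as additional noise. The resulting $\Lambda$-map is equivariant in law, because the law of $(M,u)$ is invariant. Its output law is within $5\varepsilon$ of $\mu_x$ on $C$.
\end{proof}

We turn to Gaussian noise. The following lemma says that the exponents in a sum of expressions \eqref{eq:laplace} are uniquely determined. Its proof follows that of \cite[Theorem~1]{DDMS}, with a ring of coefficients in place of a field.

\begin{lemma}\label{lem:independence}
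Let $p_1,\dots,p_r$ be distinct real polynomials on $K$ that vanish at $0$. If $\theta_1,\dots,\theta_r\in\mathcal A(K)$ and $\sum_ie^{p_i}\theta_i=0$, then every $\theta_i$ is zero.
\end{lemma}
\begin{proof}
The lines through $0$ on which the $p_i$ remain distinct have dense union, so we may assume $K=\R$. Call a polynomial $q$ of degree two with $q(0)=0$ a \emph{letter}. For words $u$ in these letters, define
\[
I_\emptyset:=1,\qquad I_{qu}(t):=\int_0^te^{-q(s)}I_u(s)\,ds .
\]
By \eqref{eq:gradient} and induction on $m$, the space $\mathcal A_m(\R)$ lies in the real span of the $I_u$. Consider the ring of meromorphic functions $\mathcal R:=\bigoplus_p\R(t)e^p$, where $p$ runs over the real polynomials vanishing at $0$. The sum is direct, as one sees by comparing growth at $+\infty$. It therefore suffices to show that the $I_u$ are linearly independent over $\mathcal R$.

Suppose that there is a non-trivial relation. Keep only the finitely many letters it involves, and order words first by length and then lexicographically. Choose a relation
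\[
\sum_{u\le u_0}f_uI_u=0,\qquad f_{u_0}\ne0,
\]
with $u_0$ minimal and, subject to this, with $f_{u_0}$ having as few non-zero terms $re^p$ as possible. Such terms are invertible in $\mathcal R$, so we may assume that one of them is $1$. Differentiation gives
\[
\sum_{u\le u_0}\Bigl(f_u'+\sum_qe^{-q}f_{qu}\Bigr)I_u=0,
\]
where $f_u:=0$ for $u>u_0$. The coefficient of $I_{u_0}$ is $f_{u_0}'$, which has fewer terms than $f_{u_0}$. By the two minimality assumptions, all the coefficients of the new relation vanish. In particular, $f_u$ is constant whenever $u$ has the same length as $u_0$, and $f_{u_0}=1$.

The word $u_0$ cannot be empty, so write $u_0=q_0u_1$. Then $f_{u_1}'=-\sum_qf_{qu_1}e^{-q}$, with constant coefficients. Comparing the terms in $e^{-q_0}$, we obtain a rational function $r$ with
\[
r'-q_0'r=-1 .
\]
A complex pole of $r$ would give a pole of the left side. A non-zero polynomial $r$ would give a left side of positive degree. Since $r=0$ also fails, we have a contradiction.
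\end{proof}

\begin{lemma}\label{lem:invariant}
Let $\Psi\colon E\to K$ be piecewise linear, and suppose that $\Psi_*\gamma_E$ is $G^\circ$-invariant. Then $B:=P_Z\circ\Psi$ is linear, and $P_U\circ\Psi$ is invariant under translations by $\im B^\tp$.
\end{lemma}
\begin{proof}
Cover $E$ by full-dimensional convex polyhedra $P_i$ with disjoint interiors, such that $\Psi(z)=B_iz+b_i$ on $P_i$. Put $p_i(\xi):=\frac12|B_i^\tp\xi|^2+\langle b_i,\xi\rangle$. By \eqref{eq:laplace}, the Laplace transform of $\Psi_*\gamma_E$ is
\[
\mathcal L=\sum_{p\in\{p_i\}}e^p\theta_p,\qquad
\theta_p(\xi):=\sum_{i:\,p_i=p}\gamma_E(P_i-B_i^\tp\xi)>0 .
\]
Since $\mathcal L$ is invariant, Lemma~\ref{lem:independence} shows that $G^\circ$ permutes the polynomials $p$, and hence fixes each of them. Thus $b_i\in U$, and $B_iB_i^\tp$ commutes with $G^\circ$. By the same lemma, each $\theta_p$ is $G^\circ$-invariant.

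Fix $p$. Collecting terms in \eqref{eq:gradient}, we can write $\nabla\theta_p=\sum_qe^{-q}\Theta_q$, a possibly empty sum over distinct polynomials
\[
q(\xi)=\tfrac12\langle w_q,\xi\rangle^2-c_q\langle w_q,\xi\rangle,\qquad w_q\ne0 .
\]
Here $\Theta_q$ is not identically zero and has coordinates in $\mathcal A(K)$. It takes values in $\R w_q$, because $q$ determines $w_q$ up to sign. The map $\nabla\theta_p$ is $G^\circ$-equivariant. Applying Lemma~\ref{lem:independence} to its coordinates, we see that $G^\circ$ permutes the polynomials $q$. It therefore permutes the vectors $\pm w_q$, and so $w_q\in U$. Hence $\nabla\theta_p$ takes values in $U$, and $\theta_p$ is constant on $Z$. It follows that
\[
\mathcal L(\xi)=\sum_i\gamma_E(P_i)\,e^{\frac12|B_i^\tp\xi|^2}\qquad\forall\xi\in Z.
\]
Compare the terms of degrees one and two. For $\xi\in Z$, the function $h:=\langle\xi,\Psi\rangle$ has mean zero, and
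\[
\int h^2\,d\gamma_E=\sum_i\gamma_E(P_i)\,|B_i^\tp\xi|^2=\int|\nabla h|^2\,d\gamma_E .
\]
By the equality case of the Poincar\'e inequality, $h$ is linear. So $B$ is linear, and $P_ZB_i=B$ for every $i$.

Finally, $B_iB_i^\tp$ is symmetric and commutes with $G^\circ$, so it preserves $U$ and $Z$. Hence $P_UB_iB^\tp=P_UB_iB_i^\tp P_Z=0$. The derivative of the Lipschitz map $P_U\circ\Psi$ thus vanishes on $\im B^\tp$ almost everywhere, which proves the last assertion.
\end{proof}

This yields the structure theorem for Gaussian noise. Its hypothesis concerns only laws, while its conclusion is an identity of maps.

\begin{theorem}\label{thm:gaussian}
Let $F\colon L\times\R^m\to K$ be piecewise linear, with standard Gaussian noise. Then $F$ is equivariant in law if and only if
\[
F(v+w,\eta)=\psi(v,P_{\ker B}\,\eta)+Aw+B\eta
\]
for all $v\in V$, $w\in W$ and $\eta\in\R^m$, where
\begin{enumerate}
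\item $A\in\Hom_G(W,Z)$;
\item $B\colon\R^m\to Z$ is linear and $BB^\tp\in\Hom_G(Z,Z)$;
\item $\psi\colon V\times\ker B\to U$ is piecewise linear, and is equivariant in law for standard Gaussian noise on $\ker B$.
\end{enumerate}
\end{theorem}
\begin{proof}
A map of this form is equivariant in law, because $B\eta$ has an invariant law and is independent of $P_{\ker B}\,\eta$.

Conversely, suppose that $F$ is equivariant in law, and put $\Psi(x,\eta):=(x,F(x,\eta))$. Let $x$ be standard Gaussian and independent of $\eta$. Then $g\Psi(x,\eta)$ has the law of $\Psi(gx,\eta)$, which is that of $\Psi(x,\eta)$. So Lemma~\ref{lem:invariant} applies to $\Psi\colon L\oplus\R^m\to L\oplus K$. It shows first that $(v,w,\eta)\mapsto(w,P_ZF)$ is linear, say
\[
P_ZF(v+w,\eta)=Dv+Aw+B\eta .
\]
It also shows that $(v,P_UF)$ is invariant under translation by all the vectors
\[
\bigl(D^\tp\zeta,\ w'+A^\tp\zeta,\ B^\tp\zeta\bigr),\qquad w'\in W,\ \zeta\in Z.
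\]
The invariance of the component $v$ forces $D=0$. These vectors then fill $W\oplus(\ker B)^\perp$, so $P_UF$ has the form $\psi(v,P_{\ker B}\,\eta)$. Both $P_UF$ and $P_ZF$ are equivariant in law. The first gives (3), and the mean and covariance of the second give (1) and (2).
\end{proof}

In particular, the mean of such a map has the form $\bar\psi(v)+Aw$ with $\bar\psi\colon V\to U$, and this form passes to pointwise limits. So Theorem~\ref{thm:universal} fails for Gaussian noise. It fails for uniform noise too, for a simpler reason.

\begin{proposition}\label{prop:box}
Suppose that the support of $\eta$ is a compact box $Q$ and that $F$ is equivariant in law. Then there is $A\in\Hom_G(W,Z)$ such that $P_ZF(v+w,u)=Aw$ for all $u\in Q$.
\end{proposition}
\begin{proof}
The function $s(x,\xi):=\max_{u\in Q}\langle\xi,F(x,u)\rangle$ on $L\oplus K$ is continuous and $G$-invariant. The maximum is attained at a vertex of a polytope $\{u\in Q:(x,u)\in P\}$, where $P$ is a piece of $F$. Such vertices are given by finitely many affine functions of $x$. Hence $s$ agrees at each point with one of finitely many polynomials $\langle\xi,A_ix+b_i\rangle$.

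By continuity, we need only keep those polynomials that agree with $s$ on some non-empty open set. These are permuted by $G$, and so are fixed by $G^\circ$. Thus $b_i\in U$ and $A_iV\subseteq U$. For $\xi\in Z$ and $x=v+w$, the polynomials reduce to $\langle\xi,A_iw\rangle$.

Fix $v$, $w$ and $\xi\in Z$, and consider the width
\[
\omega(t):=s(v+tw,\xi)+s(v+tw,-\xi),\qquad t>0 .
\]
The function $\omega(t)/t$ is continuous and takes finitely many values, so it is constant. But $\omega$ is bounded, since $F$ is Lipschitz and $Q$ is compact. Hence $\omega=0$, and $P_ZF(x,u)$ does not depend on $u\in Q$. It is then a piecewise linear equivariant map $L\to Z$, and Theorem~\ref{thm:aiello} applies.
\end{proof}

We finish with the existence question for irreducible representations, studied without noise in \cite{GTW,Aiello}.

\begin{corollary}
Let $L$ and $K$ be irreducible, with actions $\rho_L$ and $\rho_K$.
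\begin{enumerate}
\item There is a $\Lambda$-map $L\to K$ that is equivariant in law and whose mean is not identically zero if and only if $K^{G_x}\ne0$ for some $x\in L$. If $G$ is finite or abelian, this is equivalent to $\ker\rho_L\subseteq\ker\rho_K$.
\item Suppose that $G^\circ$ acts non-trivially on $L$. There is a map with Gaussian noise that is equivariant in law and depends on its input if and only if $L\cong K$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) The mean at $x$ is fixed by $G_x$, so the condition is necessary. Conversely, let $0\ne y\in K^{G_x}$. Extend the map $gx\mapsto gy$ continuously to $L$ and average it over $G$. This gives a continuous equivariant $f$ with $f(x)=y$. Apply Theorem~\ref{thm:universal} with $C=\{x\}$ and $\varepsilon=|y|^2$.

Every stabilizer contains $\ker\rho_L$. Equality holds for generic $x$ if $G$ is finite, and for every $x\ne0$ if $G$ is abelian. In these cases the condition says that the subrepresentation $K^{\ker\rho_L}$ is non-zero, that is, equal to $K$.

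(2) Here $V=0$. By Theorem~\ref{thm:gaussian}, the input enters only through an intertwiner $A$, and the claim follows from Schur's lemma.
\end{proof}

\begin{remark}
We have not tried to minimize the number of laws in $\Lambda$ or the size of the networks. We do not know whether Theorem~\ref{thm:universal} holds with a single law, that is, for some independent and identically distributed noise. By Theorem~\ref{thm:gaussian} and Proposition~\ref{prop:box}, such a law could not be Gaussian, and its support could not be a compact interval.
\end{remark}

\end{document}
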